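# Minimax regression on Gaussian random fields in the infill-increasing setting: when the parametric rate can be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract**

A twice differentiable regression function $r$ is estimated from data on a lattice of mesh $1/\Lambda_n\to0$ in increasing rectangles $T_n\subset\mathbb R^d$, where $\log\Lambda_n=|T_n|^{o(1)}$. The design is a mixing stationary Gaussian field with known covariance, satisfying the usual integrability condition on its bivariate densities. The errors are centred, independent of the design and of bounded variance, but otherwise arbitrary. For $\Lambda_n^d/|T_n|^{1/4}\to\infty$ we find the limit of $|T_n|$ times the minimax quadratic risk for differences $r(y)-r(x)$. It is zero if and only if the square root of the spectral density of the design is not integrable. In that case the limit covariance of the Nadaraya–Watson estimator can be replaced by a matrix of rank at most one. For Ornstein–Uhlenbeck designs and $N$ observations the risk has order $N^{-4/5}+|T_n|^{-1}(\log\Lambda_n)^{-2d}$, and we give the exact constant when the second term dominates. For rough designs of Matérn type the logarithmic gain becomes polynomial.

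*Key words:* minimax risk, regression estimator, Gaussian random field, infill asymptotics, increasing domain asymptotics, least favourable spectrum

*MSC:* 62G08, 62C20, 62M40

## 1. Introduction

Kernel estimators based on a continuous record can converge at the parametric rate; see Castellana and Leadbetter (1986) and Bosq (1997). Fazekas and Chuprunov (2006) showed that the density estimator keeps this rate on a lattice which becomes dense in increasing domains $T_n$. Karácsony and Filzmoser (2010) did the same for the Nadaraya–Watson estimator. Multiplied by $\sqrt{|T_n|}$, its error is asymptotically normal, with a covariance made up of a continuous and a discrete part. Irregular sites were treated later, for example by Kurisu (2019) and Kurisu and Matsuda (2024).

We ask how far this rate and this covariance can be improved. We study the model

$$Y_t=r(X_t)+\delta_t,\qquad t\in\mathcal D_n,\tag{1}$$

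where $X$ is a mixing stationary Gaussian field with known spectral density $f$, and the errors are independent of $X$. Both examples of Karácsony and Filzmoser have this form. Their theorem requires neither Gaussianity nor this independence. On the other hand, we require neither stationarity nor mixing of the errors.

The level of $r$ cannot be separated from the average error, so the question concerns contrasts such as $r(y)-r(x)$. Under conditions (2)–(4) and (6) below, the rate $\sqrt{|T_n|}$ can be beaten uniformly over errors of bounded variance exactly when $\int\sqrt f=\infty$. When the integral is finite, we find the best asymptotic risk. The two examples of Karácsony and Filzmoser lie on the boundary, since there the integral diverges logarithmically. For their designs, on sufficiently fine lattices, the optimal rate is $\sqrt{|T_n|}(\log\Lambda_n)^d$. The sharp constant involves the covariance from the limit theorem for the *density* estimator.

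Three lines of earlier work are close.

- For an i.i.d. design and Gaussian errors, Yang (2001) showed that dependence of the errors affects the minimax $L_2$ rate only through the level of $r$.
- On a fixed domain, Datta and Stein (2025) determined, up to a boundary case, when the slope between two Gaussian fields of given smoothness is consistently estimable, using local differences. Huang (2026) gave a Cameron–Martin criterion, minimax rates for the slope, and identification results for nonlinear effects. For Matérn spectra our dichotomy agrees with the threshold of these two papers when the smoothness of the errors is formally set to zero.
- For a known signal, the least favourable noise of given power has a spectrum proportional to the square root of that of the signal (Zetterberg, 1962; Kassam and Poor, 1985). Our lower bounds use this idea.

The new results here are the sharp rates and constants for a nonparametric $r$ and unrestricted error dependence. The dichotomy also needs no assumption on the shape of $f$.

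Section 2 states the results, Section 3 proves them, and Section 4 gives examples.

## 2. Notation and the main results

We write $|u|$ for the maximum norm of $u\in\mathbb R^d$, $|T|$ for volume and $|\mathcal D|$ for cardinality. The Fourier transform is $\widehat W(\omega)=\int W(u)e^{i\omega\cdot u}du$. The letters $C$ and $c$ denote positive constants that do not depend on $n$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

Let $T_n$ be closed axis-parallel rectangles with integer vertices, all of whose edges tend to infinity. Let $\Lambda_n\to\infty$ be integers and $\mathcal D_n=T_n\cap(\mathbb Z/\Lambda_n)^d$. Throughout we assume

$$\log\Lambda_n=|T_n|^{o(1)},\tag{2}$$

which allows any polynomial growth of $\Lambda_n$.

The design $X$ is a centred stationary Gaussian field on $\mathbb R^d$ with continuous covariance $\rho$ and $\rho(0)=1$. Let $g$ be the standard normal density, $g_u$ the density of $(X_0,X_u)$, and $l_u(x,y)=g_u(x,y)-g(x)g(y)$. Let $\varkappa(z)$ be the supremum of the maximal correlations between the $\sigma$-algebras generated by $X$ on two bounded axis-parallel rectangles at distance at least $z$. We use the conditions

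$$\int_0^\infty z^{d-1}\varkappa(z)\,dz<\infty,\tag{3}$$

$$|\rho|/\sqrt{1-\rho^2}\ \text{ is directly Riemann integrable on }\mathbb R^d\setminus\{0\}.\tag{4}$$

The notion in (4) is that of Fazekas and Chuprunov (2006). We need only two consequences. The Riemann sums over $(\mathbb Z/\Lambda)^d\setminus\{0\}$ are bounded. Their part outside a suitable compact subset of $\mathbb R^d\setminus\{0\}$ is arbitrarily small for large $\Lambda$.

For such Gaussian designs, (3) and (4) follow from the assumptions of Karácsony and Filzmoser. Indeed, $\varkappa$ is at most $2\pi$ times their mixing coefficient (Kolmogorov and Rozanov, 1960), and $\sup|l_u|\asymp|\rho(u)|/\sqrt{1-\rho^2(u)}$.

By (3), $\rho=\widehat f$ for a bounded continuous probability density $f$. Let $f_k$ be its $k$-th convolution power. Let $H_k$ be the orthonormal Hermite polynomials for the scalar product $\langle F,G\rangle=EF(X_0)G(X_0)$. For a function $\phi$ put $\phi_k=\langle\phi,H_k\rangle$. The field $\phi(X)$ has spectral density

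$$f_\phi=\sum_{k\ge1}\phi_k^2f_k .$$

Fix distinct points $x_1,\dots,x_m$. For comparison only, we recall what is known about the Nadaraya–Watson estimator $r_n$ with kernel $K$ and bandwidth $h_n$.

**Theorem A** (Theorem 1 of Karácsony and Filzmoser, 2010, for model (1)). *Let the errors be stationary with covariance $\rho_\delta$. Assume the boundedness, mixing, regularity and bandwidth conditions of that theorem, among them $1/(\Lambda_n^dh_n)\to L<\infty$ and $|T_n|h_n^4\to0$. Then*

$$\sqrt{|T_n|}\,\big(r_n(x_i)-r(x_i)\big)_{i\le m}\Rightarrow\mathcal N(0,\Sigma^{(m)}+D),$$

*where $D$ is diagonal with entries $L\rho_\delta(0)\int K^2/g(x_i)$, and*

$$\Sigma^{(m)}_{ij}=\int\rho_\delta(u)\frac{g_u(x_i,x_j)}{g(x_i)g(x_j)}\,du=\sum_{k\ge0}H_k(x_i)H_k(x_j)\int\rho_\delta\rho^k.\tag{5}$$

The two bandwidth conditions force

$$\Lambda_n^d/|T_n|^{1/4}\to\infty.\tag{6}$$

Fix $M,\sigma>0$. Let $\mathcal R$ be the class of $C^2$ functions with $|r|,|r'|,|r''|\le M$. Let $\mathcal E$ be the class of all error fields independent of $X$ with $E\delta_t=0$ and $E\delta_t^2\le\sigma^2$. Fix a contrast

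$$\theta(r)=\sum_{i=1}^mc_ir(x_i),\qquad\sum_{i=1}^mc_i=0,\quad c_1\neq0 .$$

Its minimax risk is

$$R_n=\inf_{\hat\theta}\ \sup_{r\in\mathcal R,\ \delta\in\mathcal E}E\big(\hat\theta-\theta(r)\big)^2,$$

where $\hat\theta$ is any function of $(X_t,Y_t)_{t\in\mathcal D_n}$. It may depend on $\rho$, $M$ and $\sigma$.

**Theorem 1.** *Assume (2), (3), (4) and (6). Then*

$$\lim_{n\to\infty}|T_n|R_n=(2\pi)^d\sigma^2\,\sup_\phi\left(\frac{\theta(\phi)}{\int\sqrt{f_\phi}}\right)^2<\infty,\tag{7}$$

*where $\phi$ runs over the nonconstant polynomials. The limit is zero if and only if $\int\sqrt f=\infty$.*

**Corollary 2.** *Assume in addition that $\int\sqrt f=\infty$. There are rectangles $T_n^\circ\subset T_n$ with $|T_n^\circ|\sim|T_n|$ and estimators $\hat r_n$ such that, for every $x$,*

$$\sup_{r\in\mathcal R,\ \delta\in\mathcal E}|T_n|\,E\big(\hat r_n(x)-r(x)-\bar\delta_n\big)^2\to0,$$

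*where $\bar\delta_n$ is the average error over $\mathcal D_n\cap T_n^\circ$. Hence, whenever $\sqrt{|T_n|}\,\bar\delta_n\Rightarrow\mathcal N(0,\sigma_\infty^2)$,*

$$\sqrt{|T_n|}\,\big(\hat r_n(x_i)-r(x_i)\big)_{i\le m}\Rightarrow\mathcal N(0,\sigma_\infty^2\mathbf 1\mathbf 1^\top).$$

In the usual case $\sigma_\infty^2=\int\rho_\delta$, only the term $k=0$ of (5) remains. The other terms and $D$ are removed without knowledge of the law of the errors.

**Theorem 3.** *Assume (2), and let*

$$\rho(u)=\exp(-|u_1|-\dots-|u_d|).\tag{8}$$

*Then $R_n\asymp|\mathcal D_n|^{-4/5}+|T_n|^{-1}(\log\Lambda_n)^{-2d}$. If the first term is of smaller order than the second, then*

$$R_n\sim\frac{\sigma^2}{|T_n|}\left(\frac{\pi}{2\log\Lambda_n}\right)^{2d}\sum_{i,j=1}^mc_ic_j\frac{\int l_u(x_i,x_j)\,du}{g(x_i)g(x_j)}.\tag{9}$$

**Theorem 4.** *Assume (2), (3), (4), and $f(\omega)\asymp(1+|\omega|)^{-d-\beta}$ with $0<\beta<d$. Then*

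$$R_n\asymp|\mathcal D_n|^{-4/5}+|T_n|^{-1}\Lambda_n^{\beta-d}.$$

**Remark 5.** All lower bounds are proved with errors that are stationary, Gaussian, mean square continuous and finitely dependent. In Theorem 1 these errors do not depend on $n$; in Theorems 3 and 4 they do. Clipping them at a high level, depending on $n$, changes the law of the data arbitrarily little in total variation. Since $\theta$ is bounded on $\mathcal R$, the lower bounds also hold for bounded responses. We do not treat a bound on the errors that is fixed in advance.

## 3. Proofs of the main theorems

We need a Gaussian Hölder inequality and the van Trees inequality.

**Theorem B** (a case of Theorem 1 in Chen, Dafnis and Paouris, 2015). *Let $(U_1,\dots,U_k)$ be a centred Gaussian vector divided into blocks. Suppose that its covariance matrix is at most $p$ times its block diagonal part, in the sense of quadratic forms. Then $E\prod F_j(U_j)\le\prod\big(EF_j(U_j)^p\big)^{1/p}$ for all measurable $F_j\ge0$.*

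**Theorem C** (see Gill and Levit, 1995). *Let the observation have law $\mathcal N(\vartheta z,\Gamma)$ with $\Gamma$ nonsingular. Give $\vartheta$ the prior density $\varepsilon^{-1}\cos^2(\pi\vartheta/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$. Then every estimator of $\vartheta$ has quadratic Bayes risk at least $(z^\top\Gamma^{-1}z+\pi^2/\varepsilon^2)^{-1}$.*

We omit the index $n$ and put $V=|T|$ and $N=|\mathcal D|\sim V\Lambda^d$. By (2), $\log N=V^{o(1)}$. For a function $F$, the norm $\|F\|_p$ is that of $F(X_0)$. Sums over $u$ run through $(\mathbb Z/\Lambda)^d$.

Put $\gamma_k=\theta(H_k)$. The classical asymptotics of Hermite polynomials at a fixed point give $\gamma_k^2\le Ck^{-1/2}$ for $k\ge1$. For $v>0$, Mehler's formula gives

$$\nu_v(z):=\sum_{k\ge0}e^{-kv}\gamma_kH_k(z)=\sum_i\frac{c_i}{g(x_i)\sqrt{1-e^{-2v}}}\;g\!\left(\frac{x_i-e^{-v}z}{\sqrt{1-e^{-2v}}}\right).\tag{10}$$

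Moreover, $\langle r,\nu_v\rangle=\sum_ic_iEr(e^{-v}x_i+\sqrt{1-e^{-2v}}X_0)$. We fix $s=\max(N^{-2/5},V^{-3/5})$. Then

$$\sup_{r\in\mathcal R}|\langle r,\nu_s\rangle-\theta(r)|\le Cs,\qquad\|\nu_s\|_2^2\le Cs^{-1/2}=C\min(N^{1/5},V^{3/10}).\tag{11}$$

Two variance bounds will be used repeatedly. By the Hermite expansion, for real numbers $a_t$,

$$\operatorname{var}\sum_ta_tF(X_t)\le\sum_ta_t^2\cdot\sum_{k\ge1}F_k^2\sum_u|\rho(u)|^k\le C\Lambda^d\|F\|_2^2\sum_ta_t^2.\tag{12}$$

If $Q$ runs over integer unit cubes and $\xi_Q$ depends only on $X$ within a fixed distance of $Q$, then (3) gives

$$\operatorname{var}\sum_Q\xi_Q\le C\sum_Q\operatorname{var}\xi_Q.\tag{13}$$

Let $e_{\max}$ and $e_{\min}$ be the longest and shortest edge lengths of $T$. Cut $T$ across its longest edge into a slab $T'$, a gap, and the rest $T''$, the first two having width $\lceil e_{\max}/\log V\rceil$. Remove from $T''$ a boundary layer of width $\lfloor\sqrt{e_{\min}}\rfloor$, and call the remaining half-open rectangle $T^\circ$. Then $|T'|\ge V/\log V$ and $|T^\circ|\sim V$. The corresponding sets of lattice points are $\mathcal D'$, $\mathcal D''$ and $\mathcal D^\circ$.

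The first lemma is a version of the familiar one-step correction with sample splitting. It does not require $\sum c_i=0$.

**Lemma 6.** *Assume (2) and (3). Let $w_t$, $t\in\mathcal D''$, be functions of $(X_t)_{t\in\mathcal D''}$ with $Ew_t^4\le N^C$. Put $Z(F)=\sum w_tF(X_t)-\langle F,\nu_s\rangle$. Suppose that, uniformly over bounded measurable $F$,*

$$\|Z(F)\|_2\le V^{-1/2+o(1)}\big(\|F\nu_s\|_2+\|F\|_4\big).\tag{14}$$

*Then there is an estimator $\hat\theta$ such that, uniformly over $\mathcal R$ and $\mathcal E$, with $r_0=\langle r,1\rangle$,*

$$\Big\|\hat\theta-\theta(r)-\sum w_t\delta_t-r_0Z(1)\Big\|_2\le CN^{-2/5}+V^{-11/20+o(1)}.$$

*Proof.* Divide $\mathbb R$ into $J=\lceil V^{1/5}\rceil$ intervals of equal Gaussian measure, with indicators $\mathrm I_j$. Put $\alpha_j=\langle r,J\mathrm I_j-1\rangle$. Let $\hat\alpha_j$ be the average of $Y_t(J\mathrm I_j(X_t)-1)$ over $\mathcal D'$, clipped to $[-2M,2M]$. Applying (12) to the signal and, conditionally on $\delta$, to the errors, we get

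$$\|\hat\alpha_j-\alpha_j\|_2\le\sqrt J\,V^{-1/2+o(1)}.$$

Define $\hat\theta=\sum w_tY_t-\sum_j\hat\alpha_jZ(\mathrm I_j)$. With $F=r-r_0-\sum\alpha_j\mathrm I_j$,

$$\hat\theta=\langle r,\nu_s\rangle+\sum w_t\delta_t+r_0Z(1)+Z(F)-\sum_j(\hat\alpha_j-\alpha_j)Z(\mathrm I_j).$$

The first term is handled by (11).

On each interval, $F$ is $r$ minus its Gaussian average there. So $|F|\le M\min(2,\text{length of the interval})$, which gives $\|F\|_4^4\le C\|F\|_1\le C\sqrt{\log J}/J$. On a large fixed interval we have $|F|\le C/J$. Outside it $\nu_s$ is uniformly bounded, by (10). Thus (11) and (14) give $\|Z(F)\|_2\le V^{-11/20+o(1)}$.

By (3), $\varkappa(z)\le Cz^{-d}$. The maximal correlation $\varepsilon$ between the designs on $T'$ and $T''$ is therefore at most $V^{-1+o(1)}$. Theorem B with $p=1+\varepsilon$, applied conditionally on $\delta$, and Jensen's inequality yield

$$\|(\hat\alpha_j-\alpha_j)Z(\mathrm I_j)\|_2\le\|\hat\alpha_j-\alpha_j\|_{2p}\,\|Z(\mathrm I_j)\|_{2p}.$$

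Both variables have $L_4$ norm at most $N^C$, and $\varepsilon\log N\to0$. By interpolation, an $L_2$ bound of size at least $N^{-1}$ remains valid in $L_{2p}$ up to a factor $N^{C\varepsilon}\to1$. Hence the last sum has $L_2$ norm at most

$$V^{-1+o(1)}\sqrt J\sum_j\big(\|\mathrm I_j\nu_s\|_2+1\big)\le V^{-1+o(1)}\big(J\|\nu_s\|_2+J^{3/2}\big)\le V^{-13/20+o(1)}.\qquad\square$$

The next lemma supplies the lower bounds.

**Lemma 7.** *Assume (2) and (3). Then $R_n\ge cN^{-4/5}$. Further, let $\phi$ be a nonconstant polynomial, $\varepsilon>0$, and $q_n$ even probability densities on $\mathbb R^d$. Put*

$$\tilde q_n(\omega)=\sup_{j\in\mathbb Z^d}\ \inf_{|\xi|\le\varepsilon}q_n(\omega+2\pi\Lambda j+\xi),\qquad I_n=\int f_\phi/\tilde q_n ,$$

*with $0/0=0$. If the $I_n$ are finite, then $\liminf VI_nR_n\ge(2\pi)^d\sigma^2\theta(\phi)^2$.*

*Proof.* Gaussian errors with covariance $\sigma^2\prod(1-\Lambda|u_i|)_+$ are independent on the lattice. Take $r=\vartheta F((\cdot-x_1)/h)$, where $F$ is a smooth bump with $F(0)=1$, $h=N^{-1/5}$ and $|\vartheta|\le ch^2$. Theorem C, applied given $X$, and Jensen's inequality give $R_n\ge c/(Nh+h^{-4})$. This proves the first claim.

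For the second we may assume $\phi_0=0$. The probability density

$$\lambda(z)=\int_{z-1}^{z+1}\frac{1-\cos v}{2\pi v^2}\,dv$$

has a compactly supported Fourier transform. It satisfies $\lambda(z)\asymp(1+z^2)^{-1}$ and $|\lambda'|\le C\lambda$. Fix $A>0$ and put $\lambda_A(\omega)=\prod A\lambda(A\omega_i)$. Take Gaussian errors with spectral density $f_\delta=\sigma^2\lambda_A*q_n$, and let $\Gamma$ be their covariance matrix on $\mathcal D$. We have

$$f_\delta(\omega)\le P(\xi)f_\delta(\omega+\xi),\qquad P(\xi):=\sup_\omega\frac{\lambda_A(\omega)}{\lambda_A(\omega+\xi)}\le C(1+|\xi|)^{2d},$$

and $P(\xi)\to1$ as $\xi\to0$.

Let $\zeta$ be real, smooth, compactly supported and equal to one on $[0,1]^d$. Let $\zeta_n$ be its image under the coordinatewise affine map of $[0,1]^d$ onto $T$. Every trigonometric polynomial $S(\omega)=\sum_{t\in\mathcal D}z_te^{i\omega\cdot t}$ satisfies

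$$S(\omega)=(2\pi)^{-d}\int\widehat\zeta_n(-\xi)S(\omega+\xi)\,d\xi .$$

Put $\mathbf e_\omega=(e^{i\omega\cdot t})_{t\in\mathcal D}$. The Cauchy–Schwarz inequality, rescaling and dominated convergence give, uniformly in $\omega$,

$$\mathbf e_\omega^*\Gamma^{-1}\mathbf e_\omega=\sup_S\frac{|S(\omega)|^2}{\int|S|^2f_\delta}\le\frac{\int|\widehat\zeta_n|^2P}{(2\pi)^{2d}f_\delta(\omega)}=\frac{V\big(\int\zeta^2+o(1)\big)}{(2\pi)^df_\delta(\omega)}.$$

The left side is $2\pi\Lambda\mathbb Z^d$-periodic. So $f_\delta(\omega)$ on the right may be replaced by $\sigma^2p_A\tilde q_n(\omega)$, where $p_A=\int_{|\xi|\le\varepsilon}\lambda_A$. For $z=(\phi(X_t))_{t\in\mathcal D}$ we obtain

$$Ez^\top\Gamma^{-1}z=\int f_\phi(\omega)\,\mathbf e_\omega^*\Gamma^{-1}\mathbf e_\omega\,d\omega\le\frac{VI_n\big(\int\zeta^2+o(1)\big)}{(2\pi)^d\sigma^2p_A}.$$

Cut $\phi$ off smoothly outside $[-\log N,\log N]$. The resulting function, multiplied by $\vartheta$, belongs to $\mathcal R$ for $|\vartheta|\le(\log N)^{-C}$. It agrees with $\vartheta\phi$ at all $x_i$ and, with probability tending to one, at all $X_t$. Apply Theorem C given $X$ on this event, and then the Cauchy–Schwarz inequality. This yields

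$$R_n\ge\frac{(1-o(1))\,\theta(\phi)^2}{Ez^\top\Gamma^{-1}z+V^{o(1)}}.$$

Since $\tilde q_n\le(2\varepsilon)^{-d}$, we have $I_n\ge c$, so the term $V^{o(1)}$ is negligible compared with $VI_n$. Finally let $\int\zeta^2\downarrow1$ and $A\to\infty$. $\square$

To apply Lemma 7 to a general design we must exclude thin spikes in $f_\phi$. Mixing does this.

**Lemma 8.** *Assume (3). Let $\phi$ be a polynomial with $\int\sqrt{f_\phi}<\infty$, and put $q^\varepsilon(\omega)=\sup_{|\xi|\le\varepsilon}\sqrt{f_\phi(\omega+\xi)}$. Then $\int q^1<\infty$, and $\int q^\varepsilon\to\int\sqrt{f_\phi}$ as $\varepsilon\to0$.*

*Proof.* Take a smooth compactly supported $\zeta$ with $|\widehat\zeta(\xi)|\ge1$ for $|\xi|\le1$. For fixed $\omega$, the field

$$t\mapsto\int\zeta(u-t)e^{-i\omega\cdot u}\big(\phi(X_u)-\phi_0\big)\,du$$

has spectral density $S(\xi)=|\widehat\zeta(\xi)|^2f_\phi(\omega+\xi)$. By (3), the integral of the modulus of its covariance is at most $C$ times its variance, with $C$ independent of $\omega$. Hence $\sup S\le C\int S\le C\sqrt{\sup S}\int\sqrt S$, and so

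$$q^1(\omega)\le C\int|\widehat\zeta(\xi)|\sqrt{f_\phi(\omega+\xi)}\,d\xi .$$

Integrate over $\omega$. The second claim follows from the continuity of $f_\phi$ by dominated convergence. $\square$

**Proof of Theorem 1 and Corollary 2.**

*Lower bound.* Polynomials with $\int\sqrt{f_\phi}=\infty$ contribute zero to (7). For the others, use Lemma 7 with $q_n=q^\varepsilon/\int q^\varepsilon$. Then $I_n\le\int q^\varepsilon\int\sqrt{f_\phi}$. Letting $\varepsilon\to0$ and using Lemma 8 gives the lower bound in (7).

*Choice of filters.* In this step and the next two we allow $\gamma_0=\sum c_i\ne0$. Fix an integer $k_0$. Consider the systems of real, even, continuous, compactly supported functions $W_1,\dots,W_{k_0}$ on $\mathbb R^d$ with $\int W_k=0$ and $\sum_k\widehat W_k^2f_k\le1$. The vectors $(\int\widehat W_kf_k)_{k\le k_0}$ form a symmetric convex set $\mathcal K\subset\mathbb R^{k_0}$.

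The support function of $\mathcal K$ at $(\phi_1,\dots,\phi_{k_0})$ equals $\int\sqrt{f_\phi}$. One inequality is Cauchy–Schwarz. For the other, approximate the functions $\zeta\phi_k/\sqrt{f_\phi+\varepsilon}$ uniformly by transforms $\widehat W_k$. Here $\zeta$ is even, continuous and compactly supported away from the origin, with $0\le\zeta\le1-\varepsilon$. Such approximation is possible because Fourier transforms of continuous compactly supported functions are dense in $C_0(\mathbb R^d)$. It suffices because the $f_k$ are bounded and integrable. Now let $\varepsilon\downarrow0$ and $\zeta\uparrow1$.

This support function is positive away from zero, so zero is an interior point of $\mathcal K$. Consequently

$$\Theta_{k_0}=\sup_{1\le\deg\phi\le k_0}\Big|\sum_{k\ge1}\gamma_k\phi_k\Big|\Big/\int\sqrt{f_\phi}$$

is finite, and $(\gamma_1,\dots,\gamma_{k_0})\in\Theta\mathcal K$ for every $\Theta>\Theta_{k_0}$. Thus there are filters with

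$$\int W_k=0,\qquad\int W_k\rho^k=\gamma_k,\qquad\sum_{k\le k_0}\widehat W_k^2f_k\le\Theta^2.\tag{15}$$

*The weights.* Put $\tilde\gamma_k=\Lambda^{-d}\sum_uW_k(u)\rho^k(u)$, so that $\tilde\gamma_k\to\gamma_k$. Define

$$G_t=\sum_{k=1}^{k_0}\Lambda^{-d}\sum_uW_k(u)H_k(X_{t+u}),\qquad\chi=\nu_s-\gamma_0-\sum_{k=1}^{k_0}\tilde\gamma_kH_k .$$

Let $w_t=(\gamma_0+G_t+\chi(X_t))/|\mathcal D^\circ|$ on $\mathcal D^\circ$, and $w_t=0$ elsewhere. Then $EZ(F)=0$. Since $\|G_t\|_4$ and $\|\chi-\nu_s\|_4$ are bounded, (13) implies (14). Condition (6) says that $VN^{-4/5}\to0$. By Lemma 6, up to $o(V^{-1/2})$ in $L_2$,

$$\hat\theta-\theta(r)-\gamma_0\bar\delta_n=\frac1{|\mathcal D^\circ|}\sum_{t\in\mathcal D^\circ}\big\{G_t\delta_t+r_0G_t+\chi(X_t)(\delta_t+r_0)\big\}=:J_1+J_2+J_3 .$$

*The three terms.* If $W$ is $W_k$ or $\rho^k$, then

$$\sup_{|\omega|\le\pi\Lambda}\Big|\Lambda^{-d}\sum_uW(u)e^{i\omega\cdot u}-\widehat W(\omega)\Big|\to0 .$$

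Indeed, the centred step approximation of $W$ converges to $W$ in $L_1$. Its transform is the above sum times $\prod_i\frac{\sin(\omega_i/2\Lambda)}{\omega_i/2\Lambda}$. This factor is at least $(2/\pi)^d$ and tends to one locally uniformly, while $\widehat W$ vanishes at infinity.

By (15), the covariance matrix of $(G_t)$ therefore has norm at most $\Lambda^d((2\pi)^d\Theta^2+o(1))$. Conditioning on $\delta$ gives

$$VEJ_1^2\le(2\pi)^d\sigma^2\Theta^2+o(1).$$

In $\sum_tG_t$ the coefficient of each $H_k(X_u)$ is bounded. Since $\int W_k=0$, it is uniformly $o(1)$ except within a bounded distance of the boundary of $T^\circ$. Hence $VEJ_2^2\to0$, by (12).

Again by (12), $VEJ_3^2\le C\Lambda^{-d}\sum_u\sum_k\chi_k^2|\rho(u)|^k$. The term $u=0$ is $O(VN^{-4/5})$, by (11). The terms $k\le k_0$ tend to zero because $\chi_k\to0$. As $\gamma_k^2\le Ck^{-1/2}$, the rest is at most

$$C\Lambda^{-d}\sum_{u\ne0}\frac{|\rho(u)|^{k_0+1}}{\sqrt{1-\rho^2(u)}},$$

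with $C$ independent of $k_0$. By (4), its upper limit is finite and tends to zero as $k_0\to\infty$.

For a contrast, these bounds show that $VR_n$ is bounded. Letting $\Theta\downarrow\Theta_{k_0}$ and then $k_0\to\infty$ completes the proof of (7).

*The dichotomy.* Suppose $\int\sqrt f=\infty$. Jensen's inequality gives $\sqrt{f_{k+1}}\ge\sqrt f*f_k$, so $\int\sqrt{f_\phi}=\infty$ for every nonconstant polynomial. Thus $\Theta_{k_0}=0$ for all $k_0$, and the limit in (7) is zero. Taking $\theta(r)=r(x)$, and letting $k_0\to\infty$ and $\Theta\to0$ sufficiently slowly with $n$, we obtain Corollary 2.

Suppose $\int\sqrt f<\infty$. By Lemma 8, $\sum_Q\sup_Q\sqrt f<\infty$, the sum being over integer unit cubes. This property is preserved by convolution, because the square root is subadditive. So $\int\sqrt{f_\phi}<\infty$ for all polynomials, and one of them has $\theta(\phi)\neq0$. $\square$

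**Proof of Theorem 3.** The field is an Ornstein–Uhlenbeck process in each coordinate, so $\varkappa(z)\le e^{-z}$ and (3) holds. By Mehler's formula, the double sum in (9) equals $\sum_{k\ge1}\gamma_k^2(2/k)^d>0$.

*Lower bound.* Here $f_k(\omega)=\prod_ik/(\pi(k^2+\omega_i^2))$. In Lemma 7 take $\varepsilon=1$ and

$$q_n(\omega)=\prod_{i=1}^d\frac{\mathrm I\{|\omega_i|\le4\Lambda\}}{2\log(1+4\Lambda)\,(1+|\omega_i|)}.$$

Then $1/\tilde q_n(\omega)\le\prod_i2\log(1+4\Lambda)\,(2+\min(|\omega_i|,\pi\Lambda))$, and so

$$I_n\le(1+o(1))\Big(\frac4\pi\log^2\Lambda\Big)^d\sum_kk^d\phi_k^2 .$$

Choose $\phi_k=\gamma_kk^{-d}$ for $1\le k\le k_0$, and let $k_0\to\infty$. This shows that $R_n$ is at least $1-o(1)$ times the right side of (9). Lemma 7 also gives $R_n\ge cN^{-4/5}$.

*The weights.* We pair mixed differences of a function of the design with a discrete Hilbert transform of the responses. For $j\in\mathbb Z$ put

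$$a(j)=\frac{(1-|j-\frac12|/\Lambda)_+}{j-\frac12},\qquad b=\sum_{j\ge1}a(j)=\log\Lambda+O(1).$$

For $j\in\mathbb Z^d$ put $a(j)=\prod a(j_i)$. Given a function $\psi$, let $\Box\psi(t)$ be the $d$-fold mixed difference of $u\mapsto\psi(X_u)$ over the cell $t+[0,1/\Lambda]^d$. Define

$$B(y)=\frac1{|T^\circ|(2b)^d}\sum_{t\in\mathcal D^\circ}\Box\psi(t)\sum_{j\in\mathbb Z^d}a(j)\,y_{t+j/\Lambda}.$$

Since $\sum_ja(j)=0$, the functional $B$ annihilates constants.

Let $S_1,\dots,S_d$ be independent, each with density $\Lambda a(j)/b$ on $((j-1)/\Lambda,j/\Lambda]$ for $1\le j\le\Lambda$. Put $S=\sum S_i$ and $\mu_k=Ee^{-kS}$. The density of $S_1$ at $v$ is at most $2/(bv)$, so

$$0\le1-\mu_k\le2d(1+\log k)/b.\tag{16}$$

In one coordinate,

$$\sum_{j\in\mathbb Z}a(j)\big(e^{-k|j-1|/\Lambda}-e^{-k|j|/\Lambda}\big)=\frac{2bk}\Lambda\,Ee^{-kS_1}.$$

Hence $EB(F(X))=\sum_{k\ge1}k^d\mu_k\psi_kF_k$.

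Put $\eta=b^{-4d-4}$. Then $\eta=V^{-o(1)}\ge s$ for large $n$. Define $\psi$ and $\chi$ by $\psi_0=\chi_0=0$ and, for $k\ge1$,

$$\psi_k=\gamma_kk^{-d}e^{-k\eta}\sum_{i=0}^d(1-\mu_k)^i,\qquad\chi_k=\gamma_k\big\{e^{-ks}-e^{-k\eta}+e^{-k\eta}(1-\mu_k)^{d+1}\big\}.$$

The weights are given by

$$\sum_tw_ty_t=B(y)+\frac1{|\mathcal D^\circ|}\sum_{t\in\mathcal D^\circ}\chi(X_t)y_t.\tag{17}$$

Since $k^d\mu_k\psi_k+\chi_k=\gamma_ke^{-ks}$, we have $EZ(F)=0$.

Multiplication of Hermite coefficients by $\mu_k$ turns $\nu_v$ into $E\nu_{v+S}$. So $\chi-\nu_s$ is a fixed linear combination of averages of functions $\nu_v$ with $v\ge\eta$. Likewise $\psi$ is a fixed linear combination of averages of functions $\int_0^\infty z^{d-1}\nu_{v+z}\,dz$ with $v\ge\eta$. By (10), $\sup|\nu_v^{(i)}|\le C_ie^{-iv}(1-e^{-2v})^{-(i+1)/2}$. Together with $\psi_0=0$, this gives, for each fixed $i\ge1$,

$$\sup|\chi-\nu_s|\le V^{o(1)},\qquad\sup|\psi^{(i)}|\le V^{o(1)},\qquad|\psi(z)|\le V^{o(1)}(1+|z|).\tag{18}$$

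In particular, $Ew_t^4\le N^C$.

*Verification of (14).* For the second part of (17), use (12) and (18). For $B$, note that $\sum_j|a(j)|=(2b)^d$. By (13) it suffices to prove, uniformly over lattice shifts $v$ with $|v|\le1$ and unit cubes $Q$, that

$$E\Big(\sum_{t\in Q}F(X_{t+v})\Box\psi(t)\Big)^2\le V^{o(1)}\|F\|_4^2 .$$

This follows, at the cost of a factor $(C\log\Lambda)^d=V^{o(1)}$, by summing over $t,t'\in Q$ the estimate

$$\big|EF(X_{t+v})F(X_{t'+v})\Box\psi(t)\Box\psi(t')\big|\le V^{o(1)}\|F\|_4^2\prod_{i=1}^d\frac1{\Lambda(1+\Lambda|t_i-t_i'|)}.\tag{19}$$

To prove (19), we may take $F$ smooth and compactly supported, by density in $L_4$. In each coordinate, replace $e^{-|z|}$ by the smooth correlation function $\rho_\varepsilon(z)=\exp(\varepsilon-\sqrt{\varepsilon^2+z^2})$. We let $\varepsilon\to0$ at the end, with $n$ fixed. We have

$$|\rho_\varepsilon'|\le1,\qquad|\rho_\varepsilon''(z)|\le1+\varepsilon^2(\varepsilon^2+z^2)^{-3/2}.$$

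The last summand has integral 2 and concentrates at zero.

The expectation in (19) is the integral, over the two cells, of

$$\prod_{i=1}^d\partial_{u_i}\partial_{u_i'}\ E\,F(X_{t+v})F(X_{t'+v})\psi(X_u)\psi(X_{u'}).$$

Differentiating a Gaussian expectation with respect to the covariance of two variables differentiates the integrand once in each of them (Price, 1958). The chain rule thus gives a bounded number of terms. In a given term, let $\mathcal J$ be the set of $i$ for which $\partial_{u_i}$ and $\partial_{u_i'}$ act on the same copy of $\operatorname{cov}(X_u,X_{u'})$. Only the remaining $2(d-|\mathcal J|)$ derivatives can produce derivatives of $F$. So the term is at most

$$\prod_{i\in\mathcal J}|\rho_\varepsilon''(u_i-u_i')|\cdot\big|EF^{(k)}(X_{t+v})F^{(k')}(X_{t'+v})\psi^{(l)}(X_u)\psi^{(l')}(X_{u'})\big|,$$

with $k+k'\le2(d-|\mathcal J|)$ and $l,l'\le2d$.

Let $t\ne t'$. Express the four variables through independent standard normal $\xi_1,\dots,\xi_4$, with

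$$X_{t+v}=\xi_1,\qquad X_{t'+v}=\sqrt{1-\tau^2}\,\xi_1+\tau\xi_2 .$$

All coefficients have modulus at most one. Integration by parts in $\xi_1$ and $\xi_2$ removes each derivative from $F$ at the cost of a factor $C/\tau$. By (18) and Hölder's inequality, the expectation is at most $V^{o(1)}\|F\|_4^2\,\tau^{-2(d-|\mathcal J|)}$.

Now integrate over the cells and let $\varepsilon\to0$, so that $\tau^2\to1-\rho^2(t-t')\ge c|t-t'|$. A coordinate $i\in\mathcal J$ contributes at most $\Lambda^{-2}+2\Lambda^{-1}\mathrm I\{t_i=t_i'\}$. Any other coordinate contributes at most $C\Lambda^{-2}/|t-t'|$. Both are at most $C$ times the $i$-th factor in (19).

If $t=t'$, treat $F^2$ as a single function of $\xi_1$. The same argument then applies with no factor $1/\tau$. This proves (19), and hence (14).

*The error terms.* By Lemma 6 it remains to bound $\sum w_t(\delta_t+r_0)$. We have $\sum_u\rho^k(u)\le C(1+\Lambda^dk^{-d})$ and $|\chi_k|\le|\gamma_k|e^{-ks}$. By (11), (12) and (16), the second part of (17) contributes a mean square of at most

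$$CN^{-4/5}+\frac CV\sum_{k\ge1}k^{-3/2}\Big\{\min(1,k\eta)+\Big(\frac{1+\log k}b\Big)^{d+1}\Big\}^2\le CN^{-4/5}+\frac C{Vb^{2d+2}} .$$

The first part is $B(\delta)$. Convolution with $1/(j-\frac12)$ has norm $\pi$ on $\ell_2(\mathbb Z)$, because its symbol has constant modulus $\pi$. The taper in $a$ is a characteristic function, so convolution with $a$ is an average of operators of norm $\pi$. On $\mathbb Z^d$ its norm is therefore at most $\pi^d$.

The increments of a sequence with covariance $q^{|j|}$, where $q=e^{-k/\Lambda}$, have symbol

$$\frac{(1-q^2)|1-e^{i\omega}|^2}{|1-qe^{i\omega}|^2}\le4\,\frac{1-q}{1+q}\le\frac{2k}\Lambda .$$

Hence the covariance matrix of $(\Box\psi(t))$ has norm at most $(2/\Lambda)^d\sum k^d\psi_k^2$. Conditioning on $\delta$,

$$EB(\delta)^2\le\frac{\pi^{2d}\sigma^2N}{|T^\circ|^2(2b)^{2d}}\Big(\frac2\Lambda\Big)^d\sum_kk^d\psi_k^2\sim\frac{\sigma^2}V\Big(\frac\pi{2\log\Lambda}\Big)^{2d}\sum_{k\ge1}\gamma_k^2\Big(\frac2k\Big)^d .$$

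The last step uses dominated convergence: $\psi_k\to\gamma_kk^{-d}$ and $|\psi_k|\le(d+1)|\gamma_k|k^{-d}$. By (2), the remainder $V^{-11/20+o(1)}$ of Lemma 6 is negligible. Both upper bounds follow. $\square$

**Proof of Theorem 4.**

*Lower bound.* Take a polynomial with $\theta(\phi)\ne0$. The bound $C(1+|\omega|)^{-d-\beta}$ is preserved by convolution up to a constant, so it holds for $f_\phi$. In Lemma 7 take $\varepsilon=1$ and $q_n$ proportional to $(1+|\omega|)^{-(d+\beta)/2}$ on $|\omega|\le4\Lambda$. Then

$$I_n\le C\Lambda^{(d-\beta)/2}\int\frac{\min(1+|\omega|,\Lambda)^{(d+\beta)/2}}{(1+|\omega|)^{d+\beta}}\,d\omega\le C\Lambda^{d-\beta}.$$

Lemma 7 gives both terms of the lower bound.

*Upper bound.* It suffices to estimate $r(y)-r(x)$ for $x<y$. We may randomize, since conditioning on the data afterwards does not increase the risk.

Let $\mathbf R$ be the covariance matrix of $X$ on $\mathcal D$. Since $f\ge c\Lambda^{-d-\beta}$ on $|\omega|\le\pi\Lambda$, we have $\mathbf R\ge2\ell^2\mathbf I$ for some $\ell\asymp\Lambda^{-\beta/2}$. We may assume that $J=(y-x)/\ell$ is an integer. By sampling from the appropriate conditional law given $X$, construct a decomposition

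$$X_t=U_t+\ell\xi_t .$$

Here $U$ is Gaussian with covariance $\mathbf R-\ell^2\mathbf I\ge\mathbf R/2$, the $\xi_t$ are i.i.d. standard normal, and $U$, $\xi$, $\delta$ are independent.

Put $z_j=x+j\ell$ and $\mathcal A_j=\{t:z_{j-1}\le U_t<z_j\}$. Let $K_j$ be the uniform density on $[z_j-h_j,z_j+h_j]$, where $h_0=h_J=h:=\min(\ell,N^{-1/5})$ and $h_j=\ell$ otherwise. For a small constant $c'$, set

$$\hat\theta=\sum_{j=1}^J\frac1{|\mathcal A_j|}\sum_{t\in\mathcal A_j}\frac{\ell\,(K_j-K_{j-1})(X_t)}{g(\xi_t)}\,Y_t$$

if $|\mathcal A_j|\ge c'N\ell$ for all $j$, and $\hat\theta=0$ otherwise.

Given $U$ and $\delta$, the inner summands are independent. Those with $t\in\mathcal A_j$ have mean $\int(K_j-K_{j-1})r$, whatever the value of $\delta_t$. The means telescope to $r(y)-r(x)+O(h^2)$. A summand vanishes unless $|\xi_t|\le2$, so its conditional second moment is at most $C(M^2+\delta_t^2)\,\ell/\min(h_{j-1},h_j)$. On the event that all counts are large enough, the risk given $U$ is therefore at most

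$$Ch^4+\frac C{N\ell}\Big(J+\frac\ell h\Big)\le CN^{-4/5}+\frac C{N\ell^2}.$$

This is the asserted order.

It remains to bound the probability of a small count. For a half-open unit cube $Q\subset T$, the count $|\mathcal A_j\cap Q|$ has mean $\asymp\Lambda^d\ell\to\infty$. The density of $(U_t,U_{t'})$ is at most $C/\sqrt{1-\rho^2(t-t')}$. So by (4) the second moment of the count is at most $C(\Lambda^d\ell)^2$. By the Paley–Zygmund inequality, the event $A_Q$ that the count exceeds half its mean has probability at least $c$.

By (13) and $\mathbf R/2\le\operatorname{cov}U\le\mathbf R$, Theorem B applies to the blocks $(U_t)_{t\in Q}$ with a fixed $p$. It gives $E\exp(-\sum_Q\mathrm I\{A_Q\})\le e^{-cV}$. For small $c'$, Markov's inequality then yields $\mathbb P(|\mathcal A_j|<c'N\ell)\le e^{-cV/2}$. By (2), $Je^{-cV/2}=o(1/N)$, and $\theta$ is bounded on $\mathcal R$. $\square$

## 4. Examples

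*Example 1.* Karácsony and Filzmoser (2010) simulate model (1) with $r(x)=10\sin x+100$ and the design (8), for $d=1$ and $d=2$. Their errors are an independent copy of the design. Formula (5) becomes

$$\Sigma^{(m)}_{ij}=\sum_{k\ge0}\Big(\frac2{k+1}\Big)^dH_k(x_i)H_k(x_j).$$

Conditions (3) and (4) hold, and $\sqrt f\asymp\prod(1+|\omega_i|)^{-1}$ is not integrable. For lattices satisfying (2) and (6), Corollary 2 replaces $\Sigma^{(m)}+D$ by $2^d\mathbf 1\mathbf 1^\top$. For instance, when $d=1$ and $x_i=0$, the asymptotic variance falls from $\pi+D_{ii}$ to $2$.

The value $2^d$ cannot be lowered in the local minimax sense, even if $r$ is known up to a constant. If $e_1,\dots,e_d$ are the edge lengths of $T_n$, the Fisher information for that constant is

$$\prod_{i=1}^d\Big(1+e_i\Lambda_n\tanh\frac1{2\Lambda_n}\Big)\sim\frac{|T_n|}{2^d}.$$

For contrasts, Theorem 3 applies. On its fine lattices the rate is $\sqrt{|T_n|}(\log\Lambda_n)^d$, simultaneously for all errors in $\mathcal E$.

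*Example 2.* Take the Matérn correlation whose spectral density is proportional to $(1+\sum\omega_i^2)^{-(d+\beta)/2}$, and multiply it by a smooth compactly supported correlation function. The field is finitely dependent and $f\asymp(1+|\omega|)^{-d-\beta}$. Condition (4) holds if $d\ge2$ or $\beta<2$; assume this, together with (2) and (6). By Theorem 1, the rate $\sqrt{|T_n|}$ is minimax for contrasts exactly when $\beta>d$.

The tapered isotropic exponential covariance in the plane has $d=2$ and $\beta=1$. Theorem 4 gives

$$R_n\asymp|\mathcal D_n|^{-4/5}+(|T_n|\Lambda_n)^{-1}.$$

As long as $\Lambda_n\le|T_n|^{1/3}$, the first term dominates. Contrasts are then estimated at the rate for $|\mathcal D_n|$ independent observations, however strongly the errors depend on one another.
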